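# Rigidity of Generalized Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcomes in longitudinal decision problems are often binary or bounded, which suggests modeling action values by a generalized linear model. Guarantees for such models assume closure under Bellman backups, and the Markov decision processes satisfying this assumption are commonly regarded as a nonlinear extension of linear ones. We determine them exactly for the logistic link. Suppose that a $d$-dimensional logistic class with bounded features and an intercept is Bellman complete, and fix a next-step value function. Then every state-action pair either has no reward, no discounting and a nonrandom next value, or belongs to one of at most $d$ groups with a common mean reward and a common next-value distribution. The state and action spaces are arbitrary. The proof rests on a linear independence theorem for logits of logistic mixtures. For every analytic sigmoidal link, optimistic closure and all-policy realizability force a similar collapse. When all bounded continuation values are backed up, the logistic collapse is also stable. Closure error $d^{-1/2-\kappa}$ permits only quasi-polynomially many well-separated transition laws, and the exponent $1/2$ is sharp. Placing the link on the reward alone, as in reward-transition separation, avoids all of these obstructions.

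## 1 Introduction

In many sequential treatment problems, the outcome that guides decisions is a binary event or a score on a bounded scale. With a single decision, the standard tool for such an outcome is logistic regression. With several decisions, it is natural to fit a logistic model to the action value at each step and to proceed backward in time (Moodie et al., 2014). This recursion is correctly specified at every step if the Bellman backup of a logistic function is again a logistic function. That property is called Bellman completeness.

For the identity link, completeness holds in a large family of stochastic models. Linear Markov decision processes (MDPs) satisfy it with $d$ features while having a continuum of distinct transition laws (Yang and Wang, 2019; Jin et al., 2020). Wang et al. (2021) extended optimistic value iteration to generalized linear action values under a stronger condition, optimistic closure, with the logistic link as their nonlinear example. Generalized linear models have since become a standard entry in the list of tractable reinforcement learning (RL) problems (Wang et al., 2020; Du et al., 2021; Jin et al., 2021; Qiao et al., 2023). However, the examples for which Wang et al. (2021) verify their condition are tabular or use the identity link.

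Zhang et al. (2025) took a different route. Their GRASP-MDP applies the link only to the mean reward and keeps the transitions linear, which gives a Bellman-complete class of nonlinear-plus-linear functions. Their construction raises a basic question. Is the separation of rewards from transitions a convenience, or is it needed? In other words, which MDPs admit a link on the action value itself?

We answer this question for the logistic link. A Bellman-complete logistic model consists of a lookup table with at most $d$ entries and a noiseless, reward-free linear part. The second part disappears under any discounting. Thus logistic completeness is strictly more restrictive than linear completeness. A linear MDP with two next states and a continuously varying transition probability already has no complete logistic class, of any finite dimension, whose value functions distinguish those states.

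The analysis is related to several literatures. For the identity link, Jin et al. (2020, Proposition 5.1) show that closure under the evaluation operators of all policies essentially forces a linear MDP. Our main theorem uses only the optimality operator. In statistics, it is classical that averaging does not preserve the logit form (Gail et al., 1984) and that parametric models at successive treatment stages can be incompatible (Robins and Wasserman, 1997). These observations leave open whether specially designed noise and features could restore compatibility. At one fixed noise scale they can, as the bridge distribution of Wang and Louis (2003) shows. We exclude all bounded constructions at once. The idea of identifying sigmoidal functions through their complex singularities goes back to Fefferman (1994). Here the mixing distributions are arbitrary, so there need not be any isolated singularities to compare. Finally, our approximation threshold $d^{-1/2}$ is the one at which misspecified linear features cease to guarantee efficient learning (Du et al., 2020; Lattimore et al., 2020).

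There are four contributions. First, we give a necessary and sufficient condition for logistic Bellman completeness. Second, we prove the linear independence theorem on which it rests. Third, for all analytic sigmoidal links, we show that optimistic closure and all-policy realizability force polynomially many distinct values. Fourth, we locate the sharp exponent of the closure error below which a logistic model is approximately tabular.

## 2 Generalized Linear Value Framework

Consider an episodic MDP with measurable state space $\mathcal S$, action space $\mathcal A$ and horizon $H$. Our results concern one step $h<H$ at a time, so we drop the step index. For $z=(x,a)\in\mathcal Z=\mathcal S\times\mathcal A$, let $r(z)\in\mathbb R$ be the mean reward and $P_z$ the law of the next state $x'$. Write $P_zV=\int V\,dP_z$ and
$$
(\mathbb BV)(z)=r(z)+\gamma P_zV,\qquad \gamma\in(0,1].
$$
The factor $\gamma$ accounts for discounting and for rescaling of values. For a binary outcome observed at the end of the episode, $\gamma=1$ and $r=0$. For per-step rewards in $[0,1]$, with step-$h$ values divided by $H-h+1$, we have $\gamma=(H-h)/(H-h+1)$ and $0\le r\le1-\gamma$.

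Let $\phi:\mathcal Z\to\mathbb R^d$ and $\phi':\mathcal Z\to\mathbb R^{d'}$ be the features at steps $h$ and $h+1$. They need not coincide. Define
$$
W=\{\langle\phi(\cdot),\theta\rangle:\theta\in\mathbb R^d\},\qquad Y_\theta(x)=\sup_{a\in\mathcal A}\langle\phi'(x,a),\theta\rangle .
$$
All suprema over actions are assumed measurable. For a continuous increasing mean function $g$, the action-value class at step $h$ is $g(W)=\{g\circ w:w\in W\}$, and the greedy value at step $h+1$ is $g(Y_\theta)$. We write $\sigma(u)=1/(1+e^{-u})$ and $\psi=\sigma^{-1}$.

**Definition 1 (Logistic completeness).** The logistic class is *complete* if there is a ball $\Theta\subset\mathbb R^{d'}$ centered at the origin such that $\mathbb B\sigma(Y_\theta)\in\sigma(W)$ for every $\theta\in\Theta$.

The ball may be arbitrarily small, and the parameter of the backup is unrestricted. Definition 1 is therefore implied by the usual norm-constrained versions of completeness.

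Before studying it, we record what the much stronger closure condition of Wang et al. (2020) implies for an arbitrary link.

**Proposition 1 (Closure implies reward-transition separation).** *Let $g$ be continuously differentiable with $\dot g>0$. Suppose that $\mathbb BV\in g(W)$ for every measurable $V:\mathcal S\to[1/4,3/4]$. Then there are $\theta_0\in\mathbb R^d$ and a vector $\boldsymbol\mu$ of signed measures such that*
$$
r(z)=g(\langle\phi(z),\theta_0\rangle)-\gamma/2,\qquad P_z=\big\langle\dot g(\langle\phi(z),\theta_0\rangle)\,\phi(z),\ \boldsymbol\mu\big\rangle .
$$

Up to a constant shift of the reward, such an MDP has the form studied by Zhang et al. (2025), with transition features that depend on $\theta_0$. This uses only the first derivative of the link. Its global shape imposes much more.

## 3 Theoretical Analysis

### 3.1 Exact completeness under the logistic link

**Assumption 1 (Features).** The map $\phi'$ is bounded and includes an intercept: there is $\iota\in\mathbb R^{d'}$ with $\langle\phi'(z),\iota\rangle=1$ for all $z$.

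Fix $\theta\in\mathbb R^{d'}$. The *type* of $z$ is the pair $(r(z),\mu_z)$, where $\mu_z$ is the law of $Y_\theta(x')$ under $P_z$. A type $(r,\mu)$ is *degenerate* if $\gamma=1$, $r=0$ and $\mu$ is a point mass. Let $D$ be the set of pairs of degenerate type. For $z\in D$, let $y(z)$ be the location of the point mass. These objects depend on $\theta$.

**Theorem 1 (Characterization of logistic completeness).** *Under Assumption 1, the logistic class is complete if and only if $0<r+\gamma/2<1$ on $\mathcal Z$ and the following holds for every $\theta\in\mathbb R^{d'}$. The pairs outside $D$ have finitely many types, and their groups $C_1,\dots,C_K$ by type satisfy*
$$
\mathbf 1_{C_1},\ \dots,\ \mathbf 1_{C_K},\ \mathbf 1_D,\ y\mathbf 1_D\ \in\ W .
$$
*In particular, $K\le d$.*

On the groups $C_k$, the model is saturated and the link plays no role. On $D$, the link passes through the backup because nothing is averaged or added. Theorem 1 says that these are the only two ways in which completeness can arise.

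The partition may depend on $\theta$. When the model has main effects of the state, their whole distribution is constrained.

**Corollary 1 (At most $d$ stochastic transition laws).** *Suppose that Assumption 1 holds and the logistic class is complete. Let each coordinate of $\varphi:\mathcal S\to\mathbb R^p$, viewed as a function of $(x,a)$, lie in the span of the coordinates of $\phi'$. Exclude the pairs for which $\gamma=1$, $r(z)=0$ and $\varphi(x')$ is almost surely constant. On the remaining pairs, $(r(z),\ \text{law of }\varphi(x'))$ takes at most $d$ values.*

For example, suppose that the state is a vector of covariates, all of which enter the model, and that $\gamma<1$. Then the transition kernel has at most $d$ distinct rows, whatever other features are added.

**Corollary 2 (Logistic completeness implies linear completeness).** *Suppose that Assumption 1 holds and the logistic class is complete. Then $r\in W$ and $\mathbb BY_\theta\in W$ for every $\theta$. If $\gamma<1$, each backup $\mathbb B\sigma(Y_\theta)$ takes at most $d$ values.*

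Thus every such MDP is linear Bellman complete in the same features. In particular, if $\gamma<1$ and $Q_{h+1}^*$ belongs to the logistic class, then $Q_h^*$ takes at most $d$ values.

These results follow from a statement that does not involve MDPs. For a real number $r$ and a compactly supported probability measure $\mu$ on $\mathbb R$, define
$$
F_{r,\mu}(s,t)=\psi\Big(r+\gamma\int\sigma(s+ty)\,\mu(dy)\Big).
$$
For a degenerate type, this is the linear function $s+ty$.

**Theorem 2 (Linear independence of logit mixtures).** *Let $(r_k,\mu_k)$, $k\in[K]$, be distinct nondegenerate types with compact supports. Let $O\subset\mathbb R^2$ be a nonempty open set on which every $F_{r_k,\mu_k}$ is defined. If $\sum_kc_kF_{r_k,\mu_k}$ is affine on $O$, then $c_1=\dots=c_K=0$.*

The difficult case is $\gamma=1$ with zero rewards, which is the case of a terminal binary outcome. There we show that a linear relation would force the Cauchy transforms of the $\mu_k$ to be algebraic, and then rational. This reduces the problem to finite supports, where the zeros of the mixtures identify the measures.

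### 3.2 Other links

Two other standard conditions place a line segment inside $g(W)$. They are rigid for a broad family of links, and no intercept is needed.

**Assumption 2 (Sigmoidal mean function).** The function $g:\mathbb R\to(0,1)$ is a real-analytic bijection with $\dot g>0$.

This covers the logit, probit, complementary log-log and cauchit links. Following Wang et al. (2021), let $\|\phi'\|_2\le1$ and $\Gamma>0$. *Optimistic closure* requires that $g(W)$ contain the backup of
$$
x\mapsto\sup_a\min\big\{1,\ g(\langle\phi'(x,a),\theta\rangle)+\lambda\|\phi'(x,a)\|_A\big\}
$$
whenever $\|\theta\|_2\le1$, $0\le\lambda\le\Gamma$ and $0\preceq A\preceq I$. Call $z$ *terminal* if $\phi'(x',\cdot)\equiv0$ almost surely under $P_z$.

**Theorem 3 (Optimistic closure and all-policy realizability).** *Suppose that Assumption 2 holds.*

*(a) Under optimistic closure, for every $\|\theta\|_2\le1$, the backup $\mathbb Bg(Y_\theta)$ takes at most $2d^2$ values on the nonterminal pairs.*

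*(b) Suppose that $Q_h^\pi\in g(W)$ for every randomized Markov policy $\pi$. Then there are at most $2(H-h)d^2$ distinct nonconstant functions among the maps $\pi\mapsto Q_h^\pi(z)$, $z\in\mathcal Z$.*

In the setting of Wang et al. (2021), part (a) applies to $Q_h^*$ for every $h<H$. In part (b), the only pairs left unconstrained are those after which no decision matters.

### 3.3 Approximate closure

An exact obstruction would matter less if a small misspecification removed it. Define the closure error
$$
\varepsilon(W)=\sup_{V:\mathcal S\to[1/4,3/4]}\ \inf_{w\in W}\ \|\mathbb BV-\sigma(w)\|_\infty .
$$
Let $\mathcal N(\tau)$ be the largest number of laws $P_z$ with pairwise total variation distance at least $\tau$. Let $L\in[1,\infty]$ be such that $P_z\le L\nu$ for all $z$ and some probability measure $\nu$. The choice $L=\infty$ imposes no condition.

**Theorem 4 (Sharp threshold for approximate rigidity).** *Fix $\kappa\in(0,1/2)$ and $\tau\in(0,1)$. There is $C=C(\kappa,\tau)$ such that the following hold for $d\ge C$.*

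*(a) Let $\gamma\ge1/2$ and $0\le r\le1-\gamma$. If $\varepsilon(W)<d^{-1/2-\kappa}$, then*
$$
\mathcal N(\tau)\le d^{\,C\log(2\min\{L,d\})}.
$$

*(b) There are an MDP and $d$ features with $\gamma=1$, $r=0$ and $\varepsilon(W)\le d^{-1/2+\kappa}$ for which $\mathcal N(1/2)\ge\exp(cd^{2\kappa})$, where $c>0$ is universal.*

Below the threshold, the kernel is within $\tau$ of a table of size $d^{O(\log d)}$. The size is polynomial when the density ratios are bounded. Since misspecification in $d$ features can be amplified by $\sqrt d$ (Lattimore et al., 2020), this is essentially the range in which worst-case guarantees give an error decaying polynomially in $d$. Linear transition models obey no such restriction.

**Corollary 3 (Exponential separation).** *For every $k$, there is an MDP with zero reward at step $h$ and linear transitions of dimension $k+1$ with the following property. If $d\ge C(\kappa,1/4)$ and $\varepsilon(W)<d^{-1/2-\kappa}$, then $d\ge\exp(c_\kappa k)$, where $c_\kappa>0$ depends only on $\kappa$.*

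For this MDP, the nonlinear-plus-linear class of Zhang et al. (2025) is exactly closed with $k+1$ continuation parameters.

## 4 Discussion and Conclusion

A logistic link on the action value does not enlarge the family of Bellman-complete models. It leaves only lookup tables and noiseless linear parts, while a link on the reward alone is compatible with every linear transition model. This gives a structural reason for reward-transition separation. Existing guarantees for generalized linear action values remain correct, and our results identify the MDPs to which they apply.

Theorem 1 does not extend to every nonlinear link. Let $x'=Mx+b_a+\xi$ with bounded noise $\xi$, take $r=0$ and $\gamma=1$, and use $x$ and the action indicators as features. Then the exponential class is complete, because the noise only shifts the intercept. The probit class is complete in the same model with Gaussian noise, although the features are then unbounded.

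Three limitations remain. Theorem 1 uses bounded features and an intercept. Theorem 4 measures the error over all bounded continuation values, and we have not proved an analogue that uses only members of the class. Finally, we do not know whether the bound in Theorem 4(a) can be made polynomial when $L=\infty$.

## References

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing* 18, 3–15.

Du, S. S., Kakade, S. M., Lee, J. D., Lovett, S., Mahajan, G., Sun, W. and Wang, R. (2021). Bilinear classes: a structural framework for provable generalization in RL. *ICML*.

Du, S. S., Kakade, S. M., Wang, R. and Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10, 507–555.

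Forster, O. (1981). *Lectures on Riemann Surfaces*. Springer.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71, 431–444.

Garnaev, A. Yu. and Gluskin, E. D. (1984). The widths of a Euclidean ball. *Doklady Akademii Nauk SSSR* 277, 1048–1052.

Jin, C., Liu, Q. and Miryoosefi, S. (2021). Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.

Jin, C., Yang, Z., Wang, Z. and Jordan, M. I. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*; arXiv:1907.05388.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 41, 334–351.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12, 363–366.

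Lattimore, T., Szepesvári, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Moodie, E. E. M., Dean, N. and Sun, Y. R. (2014). Q-learning: flexible learning about useful utilities. *Statistics in Biosciences* 6, 223–243.

Qiao, D., Yin, M. and Wang, Y.-X. (2023). Logarithmic switching cost in reinforcement learning beyond linear MDPs. arXiv:2302.12456.

Shafarevich, I. R. (2013). *Basic Algebraic Geometry 1*, 3rd ed. Springer.

Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

Wang, R., Salakhutdinov, R. and Yang, L. F. (2020). Reinforcement learning with general value function approximation: provably efficient approach via bounded eluder dimension. *NeurIPS*.

Wang, Y., Wang, R., Du, S. S. and Krishnamurthy, A. (2021). Optimism in reinforcement learning with generalized linear function approximation. *ICLR*; arXiv:1912.04136.

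Wang, Z. and Louis, T. A. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika* 90, 765–775.

Yang, L. and Wang, M. (2019). Sample-optimal parametric Q-learning using linearly additive features. *ICML*.

Zhang, S., Zhang, K., Xu, Z., Xia, Z., Hou, J., Cai, T. and Zhou, D. (2025). Generalized linear Markov decision process. arXiv:2506.00818.

---

# Supplementary Material

## S1 Proofs

**Proof roadmap.** After Proposition 1, we prove Theorem 2 and deduce Theorem 1 with its corollaries. The proofs of Theorems 3 and 4 are independent of these. Three technical lemmas are collected in Section S2.

We use the following standard facts (Forster, 1981; Shafarevich, 2013).

- A nonempty fiber of a regular function on an irreducible complex variety has codimension at most one.
- The function field of an irreducible complex curve is the field of meromorphic functions on a compact Riemann surface.
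- On such a surface, a nonzero meromorphic function has finitely many zeros and poles, a nonconstant one is surjective, and any two satisfy a nonzero polynomial relation.

### S1.1 Proof of Proposition 1

The choice $V\equiv1/2$ gives $\theta_0$ and the formula for $r$. For bounded $U$ and small $t$, the function $g^{-1}(r+\gamma/2+t\gamma PU)$ belongs to $W$. A finite-dimensional function space is closed under pointwise limits, so we may differentiate at $t=0$. This shows that $PU$ is a linear function of $\phi_p=\dot g(\langle\phi,\theta_0\rangle)\phi$.

Choose pairs $z_i$ such that the $\phi_p(z_i)$ form a basis for the span of $\phi_p(\mathcal Z)$. If $\phi_p(z)=\sum_i\alpha_i\phi_p(z_i)$, then $P_zU=\sum_i\alpha_iP_{z_i}U$ for all $U$. The coefficients $\alpha_i$ are linear in $\phi_p(z)$, which gives $\boldsymbol\mu$. ∎

### S1.2 Proof of Theorem 2

Discard the terms with $c_k=0$, and suppose for a contradiction that at least one remains. After rescaling $t$, all supports lie in $[-1,1]$. Put
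$$
m_k(s,t)=\int\sigma(s+ty)\,\mu_k(dy),\qquad u_k=r_k+\gamma m_k .
$$

**Step 1: analytic continuation.** Differentiating the assumed relation gives constants $a_1,a_2$ with
$$
\sum_kc_k\frac{\partial_su_k}{u_k(1-u_k)}=a_1,\qquad \sum_kc_k\frac{\partial_tu_k}{u_k(1-u_k)}=a_2 \tag{S1}
$$
on $O$. With denominators cleared, these are identities between real-analytic functions, so they hold on $\mathbb R^2$.

For real $t$, the function $m_k(\cdot,t)$ is nonconstant. It and its partial derivatives are holomorphic in $s$ on the connected set
$$
\Omega_t=\mathbb C\setminus\bigcup_{n\in\mathbb Z}\big((2n+1)\pi i+[-|t|,|t|]\big).
$$
Hence (S1) holds meromorphically on $\Omega_t$. Let $\operatorname{ord}_s$ denote the order of vanishing at $s$. Taking residues in the first identity gives
$$
\sum_kc_k\{\operatorname{ord}_su_k(\cdot,t)-\operatorname{ord}_s(u_k(\cdot,t)-1)\}=0,\qquad s\in\Omega_t . \tag{S2}
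$$

**Step 2: reduction to $\gamma=1$ and zero rewards.** The equations $u_k=0$ and $u_k=1$ mean that $m_k=\alpha_k$ and $m_k=\beta_k$, where
$$
\alpha_k=-r_k/\gamma,\qquad \beta_k=\alpha_k+1/\gamma .
$$
Suppose that one of these levels lies outside $[0,1]$. Let $p=\min_k\alpha_k$ if this is negative, and let $p=\max_k\beta_k>1$ otherwise. Let $I$ be the set of indices having $p$ as a level. These indices share the same $r_k$, so their measures are distinct.

Choose $s_0\in\mathbb C$ with $\sigma(s_0)=p$. Then $m_k(s,0)=\sigma(s)$ and $\sigma'(s_0)=p(1-p)\ne0$. For $k\in I$ and small $t$, the equation $m_k(s,t)=p$ therefore has a unique root $s_k(t)$ near $s_0$, which is simple and analytic in $t$. No other level is attained near $(s_0,0)$.

Fix $k\in I$. By (S2), for each small real $t$ we have $s_k(t)=s_j(t)$ for some $j\in I\setminus\{k\}$. By analyticity, one $j$ works for all small $t$. Let $l\ge1$ be the first order at which the moments of $\mu_k$ and $\mu_j$ differ, and let $\Delta\ne0$ be the difference. Then
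$$
0=(m_k-m_j)(s_k(t),t)=\frac{\Delta\,t^l}{l!}\,\sigma^{(l)}(s_0)+O(t^{l+1}),
$$
so $\sigma^{(l)}(s_0)=0$.

However, $\sigma^{(l)}=\Pi_l(\sigma)$, where $\Pi_1(x)=x(1-x)$ and $\Pi_{l+1}(x)=x(1-x)\Pi_l'(x)$. By induction and the Gauss–Lucas theorem, $\Pi_l$ has degree $l+1$ and all its roots lie in $[0,1]$. This contradicts $p\notin[0,1]$.

All levels therefore lie in $[0,1]$. Since $\beta_k-\alpha_k=1/\gamma\ge1$, we have $\gamma=1$ and $r_k=0$ for every $k$. The measures $\mu_k$ are then distinct, and none is a point mass.

**Step 3: an algebraic form of the relation.** We expand around the pole $\pi i$ of $\sigma$. Define
$$
q_k(\zeta,t)=t\,m_k(\pi i-t\zeta,t)=\int\frac{t}{1-e^{-t(y-\zeta)}}\,\mu_k(dy),\qquad G_k(\zeta)=\int\frac{\mu_k(dy)}{y-\zeta}.
$$
Direct calculation gives
$$
q_k(\zeta,t)-t=q_k(\zeta,-t),\qquad \partial_\zeta q_k=\int\frac{t^2\,\mu_k(dy)}{4\sinh^2\{t(y-\zeta)/2\}} . \tag{S3}
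$$
The Taylor series of $x/(1-e^{-x})$ shows that $q_k=G_k+S_k$, where $S_k(\zeta,t)$ is a power series in $t$ without constant term. Its coefficients are polynomials in $\zeta$, and it converges for $|t|(|\zeta|+1)<2\pi$.

Let $\mathbb H=\{\operatorname{Re}\zeta>1\}$. On $\mathbb H$ we have $\operatorname{Re}G_k<0$, and $\pi i-t\zeta\in\Omega_t$ for real $t\ne0$. Along the line $t\mapsto(\pi i-t\zeta,t)$,
$$
\frac d{dt}\log\Big(1-\frac t{q_k}\Big)=-\frac{dm_k/dt}{m_k(1-m_k)} .
$$
We apply (S1) and integrate from $t=0$. For $\zeta\in\mathbb H$, $w=(G_1(\zeta),\dots,G_K(\zeta))$ and small $t$, this gives
$$
\sum_kc_k\log\Big(1-\frac{t}{w_k+S_k(\zeta,t)}\Big)=t(a_1\zeta-a_2). \tag{S4}
$$

Each Taylor coefficient of (S4) in $t$ is a polynomial in $\zeta,1/w_1,\dots,1/w_K$. Let $\mathcal X$ be the Zariski closure of $\{(\zeta,G(\zeta)):\zeta\in\mathbb H\}$ in $\mathbb C\times(\mathbb C\setminus\{0\})^K$. Then (S4) holds at every $(\zeta,w)\in\mathcal X$ for small $t$, locally uniformly in $(\zeta,w)$. The variety $\mathcal X$ is irreducible, because the holomorphic functions on $\mathbb H$ form an integral domain. Its function field is $\mathbb C(\zeta,G_1,\dots,G_K)$.

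**Step 4: every $G_k$ is rational.** Suppose not. We will construct a real number $\zeta_0>1$, a compact Riemann surface $\mathcal R$, a constant $a$, and meromorphic functions $J_k,E_k$ on $\mathcal R$, with $J_1$ nonconstant after relabeling, that satisfy the following. Write $q_k(t)=q_k(\zeta_0,t)$ and
$$
N_k=(q_k(t)+J_k)(q_k(t)-t+J_k).
$$
Then, for all small real $t\neq0$,
$$
\sum_kc_k\,(\ell_k(t)+E_k)\prod_{j\ne k}N_j=a\prod_jN_j\qquad\text{on }\mathcal R. \tag{S5}
$$
Here either all $\ell_k=0$ and $E_1=1$, or $\ell_k(t)=\partial_\zeta q_k(\zeta_0,t)$ for all $k$. Both constructions use $d\log(1-t/x)=t\,dx/\{x(x-t)\}$.

*Case 1: $\dim\mathcal X\ge2$.* Take $\zeta_0=2$. The fiber of $\mathcal X$ over $\zeta_0$ is nonempty, so it contains an irreducible curve. Let $\mathcal R$ be the Riemann surface of that curve, and put $J_k=w_k-G_k(\zeta_0)$. Some $J_k$ is nonconstant, say $J_1$. On the curve, $w_k+S_k(\zeta_0,t)=q_k(t)+J_k$. Differentiating (S4) along the curve and dividing by $t\,dJ_1$ gives (S5) on a small disc, with $a=0$, $\ell_k=0$ and $E_k=dJ_k/dJ_1$. The identity theorem extends it to $\mathcal R$.

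*Case 2: $\dim\mathcal X=1$.* The function field is then a finite extension of $\mathbb C(\zeta)$ of degree at least two. On a half-plane $\mathbb H'=\{\operatorname{Re}\zeta>R\}$ with $R>1$ large, there is therefore a second holomorphic branch $\widetilde G\ne G$ with $(\zeta,\widetilde G(\zeta))\in\mathcal X$. Put $J_k=\widetilde G_k-G_k$.

The functions $\widetilde G_k$ and $G_k$ have the same monic minimal polynomial over $\mathbb C(\zeta)$. If $J_k$ is constant, that polynomial is invariant under translation by $J_k$, which forces $J_k=0$. Hence some $J_k$ is nonconstant, say $J_1$.

Substitute $w=\widetilde G(\zeta)$ in (S4) and differentiate in $\zeta$. For small real $t\ne0$ and $\zeta$ in a disc,
$$
\sum_kc_k\frac{\partial_\zeta q_k(\zeta,t)+J_k'(\zeta)}{\{q_k(\zeta,t)+J_k(\zeta)\}\{q_k(\zeta,t)-t+J_k(\zeta)\}}=a_1 .
$$
With denominators cleared, this extends to all $\zeta\in\mathbb H'$.

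Let $\mathcal R$ be the Riemann surface of $\mathbb C(\zeta,J_1,\dots,J_K)$. This field contains $E_k=J_k'$. Fix a real $\zeta_0>R$. The functions $q_k(\cdot,t)$ and $\partial_\zeta q_k(\cdot,t)$ have period $2\pi i/t$. Therefore (S5), with $a=a_1$, holds at the points of $\mathcal R$ corresponding to $\zeta_0+2\pi in/t$, $n\in\mathbb Z$. There are infinitely many such points, so (S5) holds on $\mathcal R$.

*Conclusion of both cases.* For each small $t\neq0$, choose $\xi_t\in\mathcal R$ with $J_1(\xi_t)=-q_1(t)$. Since $q_1$ is nonconstant and analytic, for all but countably many $t$ the point $\xi_t$ is not a pole of any $J_k$ or $E_k$. At such a point $N_1=0$, so (S5) gives
$$
\{\ell_1(t)+E_1(\xi_t)\}\prod_{j\ne1}\{q_j(t)+J_j(\xi_t)\}\{q_j(t)-t+J_j(\xi_t)\}=0 .
$$
In Case 1 the first factor equals one. Thus, for uncountably many $t$, we have $b(t)+E(\xi_t)=0$, where $E$ is a fixed meromorphic function on $\mathcal R$ and $b$ is one of
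$$
q_j\ \ (j\ne1),\qquad q_j-t,\qquad \partial_\zeta q_1(\zeta_0,\cdot).
$$
Choose a nonzero polynomial $\Phi$ with $\Phi(-J_1,-E)=0$. Then $\Phi(q_1(t),b(t))=0$ for uncountably many $t$, and hence for all real $t$. This contradicts Lemma S1.

Every $G_k$ is therefore rational. By the Stieltjes inversion formula, every $\mu_k$ has finite support.

**Step 5: finite supports.** Now $q_k(\cdot,t)$ is meromorphic on $\mathbb C$. The first identity in (S1) extends to the whole plane and gives
$$
\sum_kc_k\operatorname{ord}_\zeta\frac{q_k(\cdot,t)}{q_k(\cdot,t)-t}=0,\qquad \zeta\in\mathbb C,\quad t\in\mathbb R\setminus\{0\}. \tag{S6}
$$

We list the real zeros and poles of the $k$th ratio. At an atom of $\mu_k$, the ratio extends with value one. Outside the convex hull of the support, $q_k(\cdot,\pm t)$ does not vanish, because its integrand has the sign of $y-\zeta$.

On a gap between consecutive atoms, (S3) shows that $q_k(\cdot,t)$ increases from $-\infty$ to $+\infty$ with positive derivative. It has one simple root there, which is real-analytic in $t\in\mathbb R$. Call this function of $t$ a *root curve*. By (S3), the real poles of the ratio are the root curves evaluated at $-t$.

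For fixed $\zeta$ in a gap,
$$
\frac{q_k(\zeta,t)}{|t|}\longrightarrow
\begin{cases}\mu_k((\zeta,\infty))>0,&t\to+\infty,\\[2pt] \mu_k((\zeta,\infty))-1<0,&t\to-\infty.\end{cases}
$$
Thus a root curve tends to the left end of its gap as $t\to+\infty$, and to the right end as $t\to-\infty$.

Let $y_+$ be the largest atom among all the measures, and let it belong to $\mu_k$. Let $y_-$ be the next atom of $\mu_k$, and let $\zeta(t)$ be the root curve in $(y_-,y_+)$. By (S6) and analyticity, $\zeta(t)$ coincides identically with a root curve, or a time-reversed root curve, of some $\mu_j$ with $j\ne k$. The limits at $\pm\infty$ exclude the second possibility. They also show that $y_-$ and $y_+$ are consecutive atoms of $\mu_j$.

It follows that the signed measure
$$
\omega=\frac{\mu_k}{\mu_k(\{y_+\})}-\frac{\mu_j}{\mu_j(\{y_+\})}
$$
is supported in $(-\infty,y_-]$ and satisfies
$$
\sum_y\frac{\omega(\{y\})}{e^{t(\zeta(t)-y)}-1}=0,\qquad t>0 .
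$$
Suppose that $\omega\ne0$, and let $y_0$ be its largest atom. For $y<y_0$,
$$
0<\frac{e^{t(\zeta(t)-y_0)}-1}{e^{t(\zeta(t)-y)}-1}\le e^{-t(y_0-y)} .
$$
Multiplying the sum by $e^{t(\zeta(t)-y_0)}-1$ and letting $t\to\infty$ gives $\omega(\{y_0\})=0$, a contradiction. Hence $\omega=0$. Since both are probability measures, $\mu_k=\mu_j$, which contradicts distinctness. ∎

### S1.3 Proof of Theorem 1 and Corollaries 1 and 2

*Necessity.* The backup at $\theta=0$ gives $0<r+\gamma/2<1$. Fix any $\theta\in\mathbb R^{d'}$. There is a nonempty open set $O\subset\mathbb R\times(0,\infty)$ on which $t\theta+s\iota\in\Theta$. Since $Y_{t\theta+s\iota}=s+tY_\theta$, the function $z\mapsto F_{r(z),\mu_z}(s,t)$ belongs to $W$ for every $(s,t)\in O$.

Take any finite relation $\sum_ic_i\phi(z_i)=0$. Then, on $O$,
$$
\sum_{z_i\notin D}c_iF_{r(z_i),\mu_{z_i}}(s,t)=-s\sum_{z_i\in D}c_i-t\sum_{z_i\in D}c_iy(z_i).
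$$
By Theorem 2, the coefficients $c_i$ sum to zero within each nondegenerate type. The left side therefore vanishes, and so do both sums on the right.

A function annihilated by every linear relation among the vectors $\phi(z)$ is a linear function of $\phi$. Thus $W$ contains $\mathbf 1_D$, $y\mathbf 1_D$ and the indicator of each nondegenerate type. Indicators of disjoint nonempty sets are linearly independent, so there are at most $d$ such types.

*Sufficiency.* The condition at $\theta=0$ shows that $r$ takes finitely many values. Since $\phi'$ is bounded, $\mathbb B\sigma(Y_\theta)$ takes values in $(0,1)$ for all $\theta$ in a small ball. Its logit is constant on each $C_k$ and equals $y$ on $D$, so it belongs to $W$.

*Corollary 1.* Suppose that $d+1$ nonexcluded pairs give distinct values. Two distinct compactly supported laws of $\varphi(x')$ give distinct polynomials $u\mapsto\mathbb E\langle\varphi(x'),u\rangle^l$ for some $l$. A law that is not a point mass gives a nonzero polynomial $u\mapsto\operatorname{Var}\langle\varphi(x'),u\rangle$. Choose $u$ outside the finitely many corresponding zero sets, and choose $\theta$ with $\langle\phi'(x,a),\theta\rangle=\langle\varphi(x),u\rangle$. The $d+1$ pairs then have distinct nondegenerate types, contradicting Theorem 1.

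*Corollary 2.* The functions $r$ and $PY_\theta$ are constant on each $C_k$. On $D$ they equal $0$ and $y$, respectively. Hence both belong to $W$. If $\gamma<1$, then $D$ is empty and the backup is constant on each of the at most $d$ groups. ∎

### S1.4 Proof of Theorem 3

(a) Take $A=\theta\theta^\top$, so that $\|\phi'\|_A=|\langle\phi',\theta\rangle|$. For small $\lambda>0$, the function $y\mapsto g(y)+\lambda|y|$ is increasing on $[-1,1]$ and is less than one there. The backup of the optimistic function is therefore
$$
\mathbb Bg(Y_\theta)+\lambda\gamma P|Y_\theta| .
$$
By Lemma S2, $\mathbb Bg(Y_\theta)$ takes at most $d^2$ values where $P|Y_\theta|>0$. Elsewhere it equals $r+\gamma g(0)$.

Next take parameter zero and $A=I$. For small $\lambda>0$, the backup is
$$
r+\gamma g(0)+\lambda\gamma P\sup_a\|\phi'(\cdot,a)\|_2 .
$$
By Lemma S2, $r+\gamma g(0)$ takes at most $d^2$ values on the nonterminal pairs. Adding the two counts proves (a).

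(b) Take finitely many pairs $z_k$ whose maps $\pi\mapsto Q_h^\pi(z_k)$ are distinct and nonconstant. Choose finitely many policies witnessing these properties. At each step $j>h$, mix their decision rules using a probability vector $\omega_j$. Then $Q_h^\pi(z_k)$ is a polynomial $p_k(\omega_{h+1},\dots,\omega_H)$ that is affine in each block. These polynomials are distinct and nonconstant on the product of the simplices, so each depends on some block.

Fix a block $j$. Choose an interior point at which all the $p_k$ have distinct values, together with a direction within the $j$th simplex along which every $p_k$ depending on that block has nonzero derivative. A generic choice has both properties. Lemma S2, applied to the resulting segment, shows that at most $2d^2$ of the $p_k$ depend on block $j$. Summing over $j$ proves (b). ∎

### S1.5 Proof of Theorem 4 and Corollary 3

**Part (a).** Put
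$$
\epsilon=d^{-1/2-\kappa},\qquad c_0=\frac{\kappa}{4\log(88/\tau)},\qquad \eta=\frac{\tau}{132}\,e^{-1/c_0}.
$$
Throughout, $d$ is sufficiently large in terms of $\kappa$ and $\tau$.

Take any finite set of pairs whose transition laws are $\tau$-separated. At the cost of a factor $d$ in its size, pass to a subset $\mathcal Z_0$ on which $|r-r_0|\le\epsilon$ for some $r_0\in[0,1-\gamma]$. Set $y_0=r_0+\gamma/2\in[1/4,3/4]$.

For $|U|\le1/8$, apply the hypothesis to $V=1/2+U/\gamma$. Since $\psi'\le18$ on $[1/16,15/16]$, there is $w\in W$ with
$$
\max_{z\in\mathcal Z_0}|\psi(y_0+P_zU)-w(z)|\le36\epsilon . \tag{S7}
$$

*A common reference measure.* We first find laws $\widetilde P_z$ within total variation $\eta$ of $P_z$, and a law $\nu$, such that $\mathrm{KL}(\widetilde P_z\|\nu)\le R$ on $\mathcal Z_0$. If $L\le d$, take $\widetilde P_z=P_z$ and $R=\log L$.

Otherwise, use the theorem of Kiefer and Wolfowitz (1960): there is a probability measure $\omega$ on $\mathcal Z_0$ such that $\max_{\mathcal Z_0}|w|\le\sqrt d\,\|w\|_{L^2(\omega)}$ for all $w\in W$. Put $\nu=\sum_z\omega(z)P_z$.

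For a measurable set $B$, the function $f(z)=\psi(y_0+P_z(B)/8)-\psi(y_0)$ satisfies
$$
\tfrac12P_z(B)\le f(z)\le\tfrac87P_z(B).
$$
By (S7), it is within $72\epsilon$ of $W$ on $\mathcal Z_0$. Therefore
$$
P_z(B)\le2\Big[72\epsilon+\sqrt d\,\Big\{\tfrac87\sqrt{\nu(B)}+72\epsilon\Big\}\Big]\le3\sqrt{d\,\nu(B)}+288\,d^{-\kappa}.
$$
Let $B_z$ be a positive set in the Hahn decomposition of $P_z-d^2\nu$. Then $\nu(B_z)\le d^{-2}$, so $P_z(B_z)\le291d^{-\kappa}\le\eta$. The conditional law $\widetilde P_z=P_z(\cdot\mid B_z^c)$ is at most $2d^2\nu$, and we may take $R=\log(2d^2)$.

*A rank contradiction.* Let $n=2d$, and suppose that $|\mathcal Z_0|\ge4n(4n^2)^{2R/\eta^2}$. Lemma S3 gives pairs $z_j$ and functions $|U_i|\le2$ such that $x_{ij}=P_{z_j}U_i$ satisfies
$$
x_{ii}\ge\tau,\qquad |x_{ij}|\le3\eta\quad(i\ne j).
$$
We use the link to produce approximate powers of these entries. Entrywise powers are a standard device in rank bounds (Alon, 2009).

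For odd $m$, let $M_{ij}$ be the $m$th forward difference at zero, with step $1/m$, of $t\mapsto\psi(y_0+tx_{ij}/16)$. By (S7) with $U=tU_i/16$, the matrix $M$ is entrywise within $36\cdot2^m\epsilon$ of a matrix of rank at most $d$. The mean value theorem for finite differences gives, for some $y\in[1/8,7/8]$,
$$
M_{ij}=\Big(\frac{x_{ij}}{16m}\Big)^m(m-1)!\,\{y^{-m}+(1-y)^{-m}\}.
$$
The last factor lies between $2^m$ and $2\cdot8^m$. Using $(m/e)^m\le m!\le m^m$ and $2^m\ge m$, we obtain
$$
M_{ii}\ge(\tau/44)^m,\qquad |M_{ij}|\le(3\eta)^m\quad(i\ne j).
$$

The diagonal part of $M$ has size $2d$. Its Frobenius distance from any matrix of rank at most $d$ is therefore at least $\sqrt d\,(\tau/44)^m$. Hence
$$
\sqrt d\,(\tau/44)^m\le2d\,\{(3\eta)^m+36\cdot2^m\epsilon\},
$$
which is equivalent to
$$
1\le2\sqrt d\,e^{-m/c_0}+72\,(88/\tau)^md^{-\kappa}.
$$
Choose an odd $m\in[c_0\log d,\,2c_0\log d]$. The right side is at most $2d^{-1/2}+72d^{-\kappa/2}<1$, a contradiction.

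Thus $\mathcal N(\tau)\le8d^2(16d^2)^{2R/\eta^2}$, which proves (a).

**Part (b).** Let $K$ be a power of two and let the next states be $[K]$. Index the pairs by the $K-1$ nonconstant Walsh characters $\chi_z$, and put $P_z(x)=\{1+\chi_z(x)\}/K$. Any two of these laws have total variation distance $1/2$.

For $V$ with values in $[1/4,3/4]$ and uniform average $\bar V$, Parseval's identity gives $\sum_z(P_zV-\bar V)^2\le1/16$. Since $\psi'\le16/3$ on $[1/4,3/4]$, the vector $\{\psi(P_zV)-\psi(\bar V)\}_z$ has Euclidean norm at most $4/3$.

We use the theorem of Kashin (1977) in the form due to Garnaev and Gluskin (1984). For $k<N$, there is a $k$-dimensional subspace of $\mathbb R^N$ whose $\ell_\infty$ distance from every vector $v$ is at most $C_0\|v\|_2\sqrt{\log(eN/k)/k}$, where $C_0$ is universal.

Take $N=K-1$ and $k=d-1$, and let $W$ be spanned by this subspace and the constants. Then $\varepsilon(W)=O(\sqrt{\log K/d})$. Choosing $\log K$ to be a sufficiently small constant multiple of $d^{2\kappa}$ proves (b).

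**Corollary 3.** Let the pairs be $z\in\{-1,1\}^k$ and the next states be $[k]\times\{-1,1\}$, with $P_z(j,b)=(1+bz_j)/(2k)$. Take $\gamma=1$ and $r=0$. This kernel is linear in $(1,z)$ and satisfies the density bound with $L=2$. Total variation distance equals normalized Hamming distance, so the Gilbert–Varshamov bound gives $\mathcal N(1/4)\ge e^{k/8}$. Part (a) now yields $d^{C\log4}\ge e^{k/8}$. ∎

## S2 Technical Lemmas

**Lemma S1 (Algebraic independence).** *Let $\mu_1,\dots,\mu_K$ be distinct probability measures on $[-1,1]$, and fix a real $\zeta_0>1$. With $q_k(t)=q_k(\zeta_0,t)$ as in Section S1.2, let $b$ be $q_j$ for some $j\ne1$, or $q_j-t$, or $\partial_\zeta q_1(\zeta_0,\cdot)$. Then no nonzero complex polynomial $\Phi$ satisfies $\Phi(q_1(t),b(t))=0$ for all real $t$.*

*Proof.* For $t>0$,
$$
q_k(t)=-t\sum_{n\ge1}\Lambda_k(nt),\qquad \Lambda_k(t)=\int e^{-t(\zeta_0-y)}\mu_k(dy).
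$$
The series converges exponentially fast, so Möbius inversion recovers the Laplace transform $\Lambda_k$ from $q_k$. Distinct measures therefore give distinct functions $q_k$.

By this formula and (S3), the functions $q_j-t$, $q_j-q_1$ for $j\neq1$, and $\partial_\zeta q_1$ decay exponentially as $t\to-\infty$. They are real-analytic and not identically zero. When $b=q_j$, replace $b$ by $q_j-q_1$ and $\Phi(X,Y)$ by $\Phi(X,X+Y)$. We may thus assume that $b$ is one of these three functions.

Write $\Phi=Y^i\Phi_1$ with $\Phi_1(X,0)\not\equiv0$. By analyticity, $\Phi_1(q_1,b)\equiv0$. As $t\to-\infty$, we have $q_1(t)=t+o(1)$ while $b$ is exponentially small, so $\Phi_1(q_1(t),0)\to0$. A nonzero polynomial cannot tend to zero at infinity. ∎

**Lemma S2 (Segments in a sigmoidal class).** *Under Assumption 2, suppose that $u+\lambda v\in g(W)$ for all $\lambda$ in a nonempty open interval $I$. Then $(u(z),v(z))$ takes at most $d^2$ values on $\{v>0\}$ and at most $d^2$ values on $\{v<0\}$.*

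*Proof.* Consider pairs with $v(z)>0$; the other case is the same. The function $f_z(\lambda)=g^{-1}(u(z)+\lambda v(z))$ is real-analytic on a bounded interval $I_z\supseteq I$ and diverges at both ends. The interval $I_z$ determines $(u(z),v(z))$.

Suppose that $d+1$ pairs $z_k$ have distinct right endpoints. A nontrivial relation $\sum_kc_k\phi(z_k)=0$ gives $\sum_kc_kf_{z_k}=0$ on $I$. Continue this identity to the smallest right endpoint among the terms with $c_k\ne0$. Exactly one term diverges there, which is impossible. There are thus at most $d$ right endpoints, and likewise at most $d$ left endpoints. ∎

The last lemma uses a multiplicative-weights increment, in the spirit of the boosting proofs of weak regularity (Trevisan et al., 2009).

**Lemma S3 (Nearly diagonal tests).** *Let $\{P_z:z\in\mathcal Z_0\}$ be a finite family with pairwise total variation distances at least $\tau$. Suppose that $\mathrm{TV}(P_z,\widetilde P_z)\le\eta$ and $\mathrm{KL}(\widetilde P_z\|\nu)\le R$ for all $z$. If $|\mathcal Z_0|\ge4n(4n^2)^{2R/\eta^2}$, then there are $z_1,\dots,z_n\in\mathcal Z_0$ and functions $|U_i|\le2$ with*
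$$
P_{z_i}U_i\ge\tau,\qquad |P_{z_j}U_i|\le3\eta\quad(i\ne j).
$$

*Proof.* Start with the set $\mathcal Z_0$ and the measure $\rho=\nu$. Suppose that some $|U|\le1$ satisfies $\widetilde P_zU-\rho U>\eta$ for at least a $1/(4n^2)$ fraction of the current set. Keep those pairs, and replace $\rho$ by the probability measure $\rho'\propto e^{\eta U}\rho$. By Hoeffding's lemma, every retained pair satisfies
$$
\mathrm{KL}(\widetilde P_z\|\rho')=\mathrm{KL}(\widetilde P_z\|\rho)-\eta\widetilde P_zU+\log\rho(e^{\eta U})\le\mathrm{KL}(\widetilde P_z\|\rho)-\eta^2/2 .
$$
The process therefore stops after at most $2R/\eta^2$ steps, at a set $\mathcal Z_1$ with at least $4n$ elements. For every $|U|\le1$, less than a $1/(2n^2)$ fraction of $\mathcal Z_1$ then has $|\widetilde P_zU-\rho U|>\eta$.

At most one $z\in\mathcal Z_1$ has $\mathrm{TV}(P_z,\rho)<\tau/2$. Call it exceptional and set $T_z=0$ for it. For every other $z$, choose $|T_z|\le1$ with $P_zT_z-\rho T_z\ge\tau$.

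Draw $z_1,\dots,z_n$ independently and uniformly from $\mathcal Z_1$. The probability of drawing the exceptional pair is at most $1/4$. The probability that $|\widetilde P_{z_j}T_{z_i}-\rho T_{z_i}|>\eta$ for some $i\ne j$ is less than $1/2$. Fix a draw that avoids both events, and put $U_i=T_{z_i}-\rho T_{z_i}$. Since $|P_zT-\widetilde P_zT|\le2\eta$ whenever $|T|\le1$, the stated bounds follow. ∎
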